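# On the Bias of Binned Kernel Density Estimators: A Short Proof of the Hall–Wand Expansion

Claude

*Autonomous unpublished manuscript*

Hall and Wand (1996) expanded the bias that binning adds to a kernel density estimator into a term due to the binning rule and a term due to the jumps of a derivative of the kernel. We derive this expansion from a single two-term recursion, without citing a summation formula or distinguishing jumps on and off the grid. For a binning rule of order $s$, the density is assumed to be bounded with $s$ bounded continuous derivatives. The kernel and the relevant derivatives are assumed integrable, with the derivative that jumps absolutely continuous between its jumps and the lower ones absolutely continuous throughout. The hypotheses printed in the original article are shown to need some strengthening of this kind.

*Key words and phrases:* Binning rules, integration by parts, periodic Bernoulli functions.

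## 1. Introduction

Kernel density estimates are commonly computed after the data have been replaced by weights on a regular grid. The statistical cost of this step was examined by Hall (1982) and Scott and Sheather (1985). Hall and Wand (1996), abbreviated HW below, showed that it depends on the smoothness of the kernel as well as on the binning rule. Their main result is the bias expansion HW (3.2), with the coefficient HW (3.3). Their formulae for integrated squared error about the true density rest on it.

Their proof has three stages. The expected bin counts are expanded by Taylor's theorem. The Euler–Maclaurin formula is then quoted for the case where the singularities of the kernel fall on the grid. For other positions, the summand is replaced by an auxiliary function whose singularities do fall on the grid, and the error of that replacement is estimated. This last stage gives the order of the resulting term but not its coefficient.

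Here the last two stages are replaced by one observation. An integration by parts differentiates either the kernel or the density. The first choice gains a factor $\delta/h$ and the second a factor $\delta$, where $\delta$ is the bin width and $h$ the bandwidth. We continue until one of the two functions has no derivatives left, and every term in which both have been differentiated is then negligible. This gives the coefficient for every position of the grid, and the number of derivatives required of the density no longer depends on the kernel.

Section 2 defines the estimators. Section 3 states the expansion, treats two special cases, and compares the proof and its hypotheses with earlier work. The whole proof is in Appendix A. Appendix B serves only to justify the hypotheses.

## 2. Binned and Unbinned Estimators

Let $X_1,\dots,X_n$ be a random sample from a density $f$. Let $K$ be a kernel with $\int K=1$, and write $K_h(u)=K(u/h)/h$. A binning rule is described by a *binning kernel* $W$ with $\int W=1$, and assigns to the grid point $j\delta$ the count $N_j=\sum_i W(\delta^{-1}X_i-j)$. The unbinned and binned estimators are

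$$\hat f(x;h)=n^{-1}\sum_{i=1}^n K_h(x-X_i),\qquad \tilde f(x;h)=n^{-1}\sum_{j\in\mathbf Z}N_jK_h(x-j\delta).$$

Put $c_i=(i!)^{-1}\int z^iW(z)\,dz$. The rule has *order* $s\ge1$ if $\int(1+|z|^s)|W(z)|\,dz<\infty$ and $c_s$ is the first nonzero term of $c_1,c_2,\dots$. Simple and linear binning both have order 2, with $c_2=\frac1{24}$ and $c_2=\frac1{12}$ respectively.

## 3. Bias of $\tilde f$ Relative to $\hat f$

### 3.1. *The Expansion*

Let $P_1(v)=v-\lfloor v\rfloor-\frac12$, and let $P_{r+1}$ be the primitive of $P_r$ with mean zero on $[0,1]$. Each $P_r$ is bounded and has period 1. On $[0,1)$ this recursion defines $r!P_r$ as the $r$th Bernoulli polynomial, so $r!P_r(0)$ is the Bernoulli number $B_r$.

Fix a rule of order $s$ and an integer $m\ge1$. The case treated by Hall and Wand is $m=2t$. Assume the following.

**(C1)** The functions $f,f',\dots,f^{(s)}$ are bounded and continuous.

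**(C2)** The functions $K,\dots,K^{(m-2)}$ are absolutely continuous, and so is $K^{(m-1)}$ apart from finitely many jumps, of sizes $J_l=K^{(m-1)}(y_l+)-K^{(m-1)}(y_l-)$ at points $y_l$. The functions $K,\dots,K^{(m)}$ are integrable.

Here $K^{(m)}$ is the almost-everywhere derivative, and $K^{(m-1)}$ is taken to be right-continuous.

Appendix A proves that under (C1) and (C2), for each $x$, as $h\to0$ and $\delta/h\to0$,

$$E\{\tilde f(x;h)\}-E\{\hat f(x;h)\}=c_s\delta^sf^{(s)}(x)+(\delta/h)^m a(x,\delta,h)+o\{\delta^s+(\delta/h)^m\},\tag{3.1}$$

where

$$a(x,\delta,h)=-f(x)\sum_l J_l\,P_m\Big(\frac{x-hy_l}{\delta}\Big).\tag{3.2}$$

Thus $a$ is bounded, depends on $K$ only through the jumps, and vanishes when there are none. With $m=2t$, this is HW (3.2). If $x$ and all the $hy_l$ lie on the grid, every argument of $P_{2t}$ is an integer, and

$$a(x,\delta,h)=-\frac{B_{2t}}{(2t)!}\,f(x)\sum_lJ_l.\tag{3.3}$$

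This is HW (3.3), with the constant that appears in HW (A.2).

For example, the Epanechnikov kernel has $m=2$ and jumps of size $\frac32$ at $\pm1$. Hence

$$a(x,\delta,h)=-\tfrac32f(x)\big[P_2\{(x-h)/\delta\}+P_2\{(x+h)/\delta\}\big],$$

which equals $-\frac14f(x)$ when $x$ and $h$ lie on the grid.

If $K$ and $W$ have compact support, the integrability in (C2) is automatic, and $f$ need only have $s$ continuous derivatives near $x$. Indeed, both expectations then involve $f$ only within $O(h)$ of $x$. We may therefore multiply $f$ by a smooth cutoff, since the proof never uses $\int f=1$.

### 3.2. *Special Case of an Infinitely Differentiable Kernel*

Suppose that $K$ has integrable derivatives of every order, as the normal kernel does, and that $\delta=O(h^{1+\eta})$ for some $\eta>0$. Then $a\equiv0$ for every $m$, and $\delta/h=O(\delta^{\eta/(1+\eta)})$. Taking $m$ large gives, under (C1),

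$$E\{\tilde f(x;h)\}-E\{\hat f(x;h)\}=c_s\delta^sf^{(s)}(x)+o(\delta^s).\tag{3.4}$$

This is HW (3.6). There the number of derivatives required of $f$ depends on $\eta$, whereas here $s$ derivatives suffice.

### 3.3. *Special Case of the Uniform Kernel*

Let $K=\frac12$ on $[-1,1)$ and $K=0$ elsewhere, and take $m=1$. Under (C1), formulae (3.1) and (3.2) give

$$E\{\tilde f(x;h)\}-E\{\hat f(x;h)\}=\tfrac12(\delta/h)(\nu-2h/\delta)f(x)+o(\delta/h),\tag{3.5}$$

where $\nu=\lfloor(x+h)/\delta\rfloor-\lfloor(x-h)/\delta\rfloor$ counts the grid points in $(x-h,x+h]$. Redefining $K(1)=\frac12$ adds $\frac12(\delta/h)\{f(x)+o(1)\}$ if $x-h$ is a grid point, and nothing otherwise. So (3.5) holds for that kernel too, with $\nu$ counting the grid points in $[x-h,x+h]$. This is HW (3.7), which had a separate proof in the original article.

### 3.4. *Comparison with Hall and Wand* (1996) *and Berrut* (2006)

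The auxiliary function of Hall and Wand can also be avoided by quoting an Euler–Maclaurin formula that admits jumps off the grid. See Berrut (2006) for such formulae, and Banić and Elezović (2026) for a recent statistical use. Applied at order $2t$ to the product of kernel and density, however, such a formula differentiates $f$ a total of $2t$ times. Hall and Wand assume only $\max(s,2t-1)$ derivatives, so when $s<2t$ that route needs a further argument as well as the quoted formula. The recursion in Appendix A does the work of both.

Its ingredients are classical. Integration by parts against the $P_r$ is the usual way to prove Euler–Maclaurin formulae; De Marco, De Zotti and Mariconda (2016) give the first step for functions of bounded variation. Running Pascal's recursion until one of two indices reaches its limit is the device behind the problem of points and the Chaundy–Bullard identity (Koornwinder and Schlosser, 2008). The final averaging step is Fejér's form of the Riemann–Lebesgue lemma. What is added here is the use of that stopping rule to share the derivatives between kernel and density.

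### 3.5. *Role of the Regularity Conditions*

As printed, HW (3.2) asks only that $K$ be continuous, that $K^{(2t-1)}$ be piecewise continuous with finitely many jumps, and that $f$ have $\max(s,2t-1)$ continuous derivatives. Read literally, that statement is false. Conditions (C1) and (C2) never ask for more derivatives of $f$, but they add to the printed hypotheses in three respects.

*Lower derivatives of $K$.* These must be restricted. The Epanechnikov kernel meets the printed conditions with $t=2$ and no jumps in $K'''$, yet it produces a term of size $(\delta/h)^2$. Hall and Wand use continuity through order $2t-3$ in their proof. A jump in $K^{(2t-2)}$ generally produces a term of size $(\delta/h)^{2t-1}$, by (3.1) with $m=2t-1$. In the aligned setting of (3.3), with $t\ge2$, such jumps are harmless, and Appendix B shows that the proof allows them.

*Tails.* For kernels of unbounded support, some global condition on $f$ is needed. Appendix B gives an infinitely differentiable density for which (3.1) fails with the normal kernel.

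*Behaviour between the jumps.* Continuity of $K^{(m-1)}$ there is not enough, and for compact supports the exact requirement can be identified. Write $g^*(\xi)=\int e^{-i\xi u}g(u)\,du$. Suppose that $K$ and $W$ have compact support, $m,s\ge2$ and $x\neq0$. Suppose also that $K$ has $m-2$ continuous derivatives and that $K^{(m-1)}$ is merely piecewise continuous, with jumps $J_l$ at $y_l$. Then (3.1), with $a$ given by (3.2), holds for every density satisfying (C1) if and only if

$$(i\xi)^mK^*(\xi)-\sum_lJ_le^{-i\xi y_l}\to0\qquad\text{as }|\xi|\to\infty.\tag{3.6}$$

Condition (C2) implies (3.6) by the Riemann–Lebesgue lemma. Appendix B proves the equivalence and exhibits a continuously differentiable kernel that violates (3.6) with $m=2$.

## APPENDIX A: Proof of (3.1)

Put $\varepsilon=\delta/h$, $u_j=(x-j\delta)/h$ and $F(y)=\int W(z)f(y+\delta z)\,dz$, so that $E(N_j)=n\delta F(j\delta)$. Since $K$ is integrable and of bounded variation, $\sum_j|K(u_j)|<\infty$, and expectations may be taken term by term. This gives

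$$E\{\tilde f(x;h)\}-E\{\hat f(x;h)\}=\int K(u)\,(F-f)(x-hu)\,du-T_{0,0},\tag{A.1}$$

where

$$T_{0,0}=\int K(u)F(x-hu)\,du-\varepsilon\sum_jK(u_j)F(x-hu_j).$$

By Taylor's theorem and the moment conditions on $W$,

$$(F-f)(y)=\delta^s\int W(z)z^s\int_0^1\frac{(1-v)^{s-1}}{(s-1)!}f^{(s)}(y+v\delta z)\,dv\,dz.$$

Hence (C1) and dominated convergence show that

$$\delta^{-s}(F-f)(x-hu)\to c_sf^{(s)}(x),\qquad F^{(\beta)}(x-hu)\to f^{(\beta)}(x)\quad(0\le\beta\le s)\tag{A.2}$$

for each $u$, with the left-hand sides bounded uniformly in $u,\delta,h$. The integral in (A.1) is therefore $c_s\delta^sf^{(s)}(x)+o(\delta^s)$.

To evaluate $T_{0,0}$, let $p_r(u)=P_r\{(x-hu)/\delta\}$. The left-continuous sawtooth $p_1$ has slope $-1/\varepsilon$ and jumps up by 1 at each $u_j$. For $r\ge1$, the function $p_{r+1}$ is a primitive of $-p_r/\varepsilon$. Let $G$ be right-continuous, integrable and of bounded variation, so that it vanishes at $\pm\infty$. Integration by parts gives

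$$\int G-\varepsilon\sum_jG(u_j)=\varepsilon\int p_1\,dG,\qquad \int p_rG=\varepsilon\int p_{r+1}\,dG\quad(r\ge1).\tag{A.3}$$

For $0\le\alpha\le m$ and $0\le\beta\le s$, not both zero, define

$$T_{\alpha,\beta}=\varepsilon^\alpha(-\delta)^\beta\int p_{\alpha+\beta}(u)\,F^{(\beta)}(x-hu)\,K^{(\alpha)}(u)\,du,$$

except that for $\alpha=m$ we integrate against $dK^{(m-1)}$, which is $K^{(m)}(u)\,du$ plus masses $J_l$ at the points $y_l$. By (A.2) and (C2), $T_{\alpha,\beta}=O(\varepsilon^\alpha\delta^\beta)$.

Apply (A.3) to $G(u)=K^{(\alpha)}(u)F^{(\beta)}(x-hu)$. The product rule and $\varepsilon h=\delta$ give

$$T_{\alpha,\beta}=T_{\alpha+1,\beta}+T_{\alpha,\beta+1}\qquad(0\le\alpha<m,\ 0\le\beta<s).\tag{A.4}$$

Starting from $T_{0,0}$, use (A.4) until every term has $\alpha=m$ or $\beta=s$. The terms $T_{m,0}$ and $T_{0,s}$ each occur once. Each of the finitely many others has either $\alpha=m,\ \beta\ge1$ or $\beta=s,\ \alpha\ge1$. Thus

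$$T_{0,0}=T_{m,0}+T_{0,s}+O(\varepsilon^m\delta+\varepsilon\delta^s).\tag{A.5}$$

Finally, $\int p_rg\to0$ for every fixed integrable $g$. For the indicator of an interval the integral is $O(\varepsilon)$, because $p_r$ is uniformly bounded with period $\varepsilon$ and mean zero. The general case follows because step functions are dense in $L^1$. By (A.2) and dominated convergence,

$$\int p_r(u)F^{(\beta)}(x-hu)g(u)\,du=f^{(\beta)}(x)\int p_rg+o(1)\to0.$$

Taking $g=K$ gives $T_{0,s}=o(\delta^s)$. Taking $g=K^{(m)}$ leaves only the point masses in $T_{m,0}$, so

$$T_{m,0}=\varepsilon^m\Big\{f(x)\sum_lJ_l\,p_m(y_l)+o(1)\Big\}=-\varepsilon^ma(x,\delta,h)+o(\varepsilon^m).$$

Substitution in (A.5) and (A.1) proves (3.1). ∎

## APPENDIX B: Proof of the Assertions in Section 3.5

*Aligned jumps of $K^{(m-2)}$.* Let $m\ge4$ be even, and let $x$ and the $hy_l$ lie on the grid. Relax (C2) by allowing $K^{(m-2)}$ to have jumps $J_l'$ at the $y_l$. At $\alpha=m-2$, the right-hand side of (A.4) acquires the extra term

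$$\varepsilon^{m-1}(-\delta)^\beta P_{m-1+\beta}(0)\sum_lJ_l'F^{(\beta)}(x-hy_l).$$

For $\beta=0$ this vanishes, since $B_{m-1}=0$. For $\beta\ge1$ it is $O(\varepsilon^{m-1}\delta)=O(h\varepsilon^m)$. So (3.1) and (3.3) are unchanged.

*Failure without a tail condition.* Take the normal kernel, simple binning, $m=2$, $x=0$ and $h_k=1/k$. Put $A_k=2^{-k}|K_{h_k}'(k+\frac14)|$, and let $\delta_k\le\min(\frac12,A_kh_k^3)$ be the reciprocal of an integer. Build $f$ from smooth bumps of mass $2^{-k}$, $k\ge1$, placing the $k$th in one of the intervals

$$(k-\tfrac12\delta_k,\;k-\tfrac14\delta_k),\qquad(k+\tfrac14\delta_k,\;k+\tfrac12\delta_k).$$

At $(h,\delta)=(h_k,\delta_k)$ with $k\ge2$, the two placements give the same $E\tilde f$, while their values of $E\hat f$ differ by at least $\frac12A_k\delta_k$. We can therefore choose the placements inductively so that the first $k$ bumps contribute at least $\frac14A_k\delta_k$ in absolute value to $E\tilde f-E\hat f$. The later bumps contribute at most $2^{-k}\delta_k|K'_{h_k}(k+\frac12)|=o(A_k\delta_k)$. Since $A_k\delta_k\ge k(\delta_k/h_k)^2$, expansion (3.1) fails for every bounded $a$.

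*Sufficiency of* (3.6). Stop the recursion (A.4) at $\alpha=m-1$ or $\beta=s$. Since $\varepsilon^{m-1}\delta=o(\varepsilon^m)$, we obtain

$$T_{0,0}=T_{m-1,0}+o(\delta^s+\varepsilon^m).$$

Write $K^{(m-1)}=L+C$, where both parts have compact support, $L$ is piecewise linear and carries the jumps, and $C$ is continuous. One more use of (A.3) shows, as in Appendix A, that $L$ contributes $-\varepsilon^ma+o(\varepsilon^m)$ to $T_{m-1,0}$. Condition (3.6) says that $C^*(\xi)=o(|\xi|^{-1})$.

Let $\varphi(u)=\chi(u)F(x-hu)$, where $\chi$ is a fixed smooth cutoff equal to 1 on the support of $C$. Since $s\ge2$, we have $\varphi^*(\omega)=O\{(1+\omega^2)^{-1}\}$ uniformly in $\delta$ and $h$. Split the integral

$$2\pi(C\varphi)^*(\xi)=\int C^*(\xi-\omega)\varphi^*(\omega)\,d\omega$$

at $|\omega|=|\xi|/2$. The inner part is $o(|\xi|^{-1})$. The outer part is $O(|\xi|^{-3/2})$ by the Cauchy–Schwarz inequality, because $C^*\in L^2$. Both estimates are uniform in $\delta$ and $h$. The Fourier series $P_r(v)=-\sum_{k\ne0}(2\pi ik)^{-r}e^{2\pi ikv}$, which converges locally in $L^2$, now gives

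$$\Big|\int p_{m-1}C\varphi\Big|\le\sum_{k\ne0}|2\pi k|^{1-m}\,\big|(C\varphi)^*(2\pi k/\varepsilon)\big|=o(\varepsilon).$$

So $C$ contributes $o(\varepsilon^m)$ to $T_{m-1,0}$, and (3.1) follows.

*Necessity of* (3.6). Take a smooth compactly supported density equal to 1 near $x$. With $\theta=x/\delta$, formula (3.1) becomes

$$\varepsilon\sum_jK\{\varepsilon(\theta-j)\}-1+\varepsilon^m\sum_lJ_lP_m(\theta-y_l/\varepsilon)=o(\delta^s+\varepsilon^m).$$

The left-hand side has period 1 in $\theta$. Since $x\ne0$, any small $\varepsilon$ and any value of $\theta$ modulo 1 can be realized with $\delta\le\varepsilon^m$ and $h=\delta/\varepsilon\le\varepsilon$. The left-hand side is therefore $o(\varepsilon^m)$ uniformly in $\theta$. Integrating it against $e^{-2\pi i\theta}$ over $[0,1]$ gives (3.6) with $\xi=2\pi/\varepsilon$. Negative $\xi$ follow by conjugation.

*A kernel violating* (3.6). We use a series of Weierstrass type. Let $\psi\ge0$ be smooth, even and compactly supported, and scale it so that

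$$K(u)=\psi(u)\Big\{1+\sum_{k\ge1}8^{-k}\cos(4^ku)\Big\}$$

integrates to 1. This is a continuously differentiable symmetric density, so it meets the printed conditions of HW (3.2) with $t=1$ and no jumps. But $\psi^*$ decays faster than any power, so $K^*(4^k)\sim\frac12\psi^*(0)\,8^{-k}$. Hence $\xi^2K^*(\xi)$ is unbounded, and (3.6) fails with $m=2$.

## References

Banić, N., and Elezović, N. (2026). Discrete total variation under the multinomial, Part 3: Expectation under a general distribution. arXiv:2610.41255.

Berrut, J.-P. (2006). A circular interpretation of the Euler–Maclaurin formula. *J. Comput. Appl. Math.* **189** 375–386.

De Marco, G., De Zotti, M., and Mariconda, C. (2016). Euler–Maclaurin formulas for functions of bounded variation. arXiv:1612.08737.

Hall, P. (1982). The influence of rounding errors on some nonparametric estimators of a density and its derivatives. *SIAM J. Appl. Math.* **42** 390–399.

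Hall, P., and Wand, M. P. (1996). On the accuracy of binned kernel density estimators. *J. Multivariate Anal.* **56** 165–184.

Koornwinder, T. H., and Schlosser, M. J. (2008). On an identity by Chaundy and Bullard. I. *Indag. Math. (N.S.)* **19** 239–261. arXiv:0712.2125.

Scott, D. W., and Sheather, S. J. (1985). Kernel density estimation with binned data. *Comm. Statist. Theory Methods* **14** 1353–1359.
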